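\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Linear Convergence for the Optimization of\\ Nonsmooth Finite Sums on Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
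\maketitle

\begin{abstract}
This paper shows that the average of $n$ independent random convex functions on $\R^d$ can be minimized at an accelerated linear rate even when neither the functions nor their average are differentiable. It is enough that their expectation is smooth. If the expectation is $\bar L$-smooth and the objective is $\mu$-strongly convex, we reach relative error $\epsilon$ with $\otil((N+\sqrt{Nd\bar L/\mu})\log(1/\epsilon))$ calls to a component subgradient oracle, where $N=n+d^2\log^2(1/\epsilon)$. On large samples this is a polylogarithmic number of passes over the data, whereas cutting plane methods make about $d$ passes. For $n\ge d^2$, a lower bound for randomized algorithms on i.i.d.\ data matches this rate up to logarithmic factors, as long as the number of passes is below about $d^{1/3}$. We also show that independence is essential: dependent functions with the same marginal law can require $\tilde\Omega(d^{1/3})$ passes when independent ones require $\otil(1)$. These results answer a question of Agarwal and Bottou.
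\end{abstract}

\section{Introduction}

Training a model on a sample, or solving a stochastic program on a set of scenarios, means computing
\begin{equation}\label{eq:f}
 f^*=\min_{x\in\X}f(x),\quad\text{with}\quad f(x)=\frac{\mu}{2}\|x\|^2+\frac1n\sum_{i=1}^n g_i(x),
\end{equation}
where the $g_i$ are convex and $\X\subset\R^d$ is convex and compact. \citet{AB15} proposed to measure the cost of this task by the number of calls to an Incremental First-order Oracle (IFO), which returns the value and a gradient of one $g_i$ at one point. When every $g_i$ is $L$-smooth, variance reduction gives linear convergence \citep{LSB12,SZ13,JZ13}. Its accelerated forms need $\order((n+\sqrt{nL/\mu})\log(1/\epsilon))$ calls \citep{AZ17,LZ18}, which is essentially optimal in high dimension \citep{WS16}. When the $g_i$ are not smooth, the general purpose choices are much worse. Stochastic and smoothing methods pay a power of $1/\epsilon$, and cutting plane methods pay $nd\log(1/\epsilon)$ calls.

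All these bounds treat the $g_i$ as arbitrary, although they usually come from a random sample. Agarwal and Bottou pointed out this mismatch. Their second open question asks whether random data permit better upper bounds, and whether an incremental method can then profit from the global smoothness of the problem instead of the local smoothness of its terms. The question is sharpest for nonsmooth losses. With continuously distributed data, the population objective is often smooth and well conditioned, while each $g_i$, and $f$ itself, has kinks. One expects the population to govern the early progress of an algorithm. It is much less clear that it can help at high accuracy, because the minimizer of $f$ typically lies on several kinks, and near that point $f$ does not resemble its expectation.

We show that smoothness of the population helps at every accuracy. Suppose that the $g_i$ are independent and that the Hessian of their mean has trace at most $\tau$. We make no smoothness or Lipschitz assumption on the individual functions. Then
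\[
 \otil\Big(\big(N+\sqrt{N\tau/\mu}\,\big)\log(1/\epsilon)\Big),\qquad N=n+d^2\log^2(1/\epsilon),
\]
IFO calls suffice to minimize the empirical objective~\eqref{eq:f}. On large samples, this is the rate one would get if every $g_i$ were $\tau$-smooth. We complement it with two lower bounds, showing that the term $\sqrt{n\tau/\mu}$ is necessary on i.i.d.\ data, and that the result fails without independence.

The proof rests on a property of random convex functions. At every point simultaneously, and at every scale, all but $\otil(d)$ of the functions have average curvature $\order(\tau)$. A few random probes per function detect the exceptions. We then handle the regular functions by variance reduction and the exceptional ones by occasional cutting planes, with a single potential function paying for both.

Several earlier works use the idea that few kinks lie near the solution. \citet{PK97} solve quantile regression by merging the observations whose residual signs can be predicted. \citet{SZ13} give a refined analysis of dual coordinate ascent for almost smooth losses, and \citet{VLZ15} sample according to smoothness near the optimum. These works concern linear prediction with a known loss. \citet{DJLPY22} improve on cutting planes when each $g_i$ depends on few coordinates. Closest to our setting, \citet{CFTZ26} show that subgradient descent and its accelerated variant have a geometric phase on nonsmooth sample averages, down to a scale set by the approximation of the population by the sample. To our knowledge, no earlier result gives arbitrary accuracy in polylogarithmically many passes for black-box nonsmooth losses under a condition on their mean.

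Section~\ref{sec:main} states the results and Section~\ref{sec:ml} applies them. Section~\ref{sec:proof} proves the upper bound. The lower bounds are proved in Appendix~\ref{sec:lower}.

\section{Setup and main result}\label{sec:main}

Norms are Euclidean and $\xi$ denotes a standard Gaussian vector. The set $\X$ has nonempty interior, and both $\X$ and $\mu\ge0$ are known. Each $g_i:\R^d\to\R$ is a random convex function with $\E|g_i(x)|<\infty$ for all $x$. The population loss is $\bar g=\frac1n\sum_i\E g_i$.

\begin{definition}[IFO]
Given $i$ and $x\in\R^d$, the oracle returns $g_i(x)$ and $g_i'(x)$, where $g_i'$ is a fixed measurable selection of subgradients. An IFO algorithm may be randomized, and it learns about the $g_i$ only through this oracle. A pass is $n$ calls.
\end{definition}

The algorithm does not know the distribution and cannot draw further samples. Its queries may lie outside $\X$. We measure the smoothness of $\bar g$ as follows.

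\begin{definition}
A convex function $g$ is \emph{$\tau$-smooth in trace} if $\E_\xi\, g(x+s\xi)\le g(x)+\tau s^2/2$ for all $x\in\R^d$ and $s>0$.
\end{definition}

An $\bar L$-smooth function has this property with $\tau=d\bar L$. By the heat equation, a convex $C^2$ function has it whenever $\tr\nabla^2g\le\tau$ everywhere. The property is preserved by averaging.

A piecewise linear objective is never strongly convex, so we use a weaker growth condition.

\begin{definition}\label{def:growth}
The objective $f$ is \emph{$(\mu_f,B,\epsilon)$-regular} if it has a minimizer $x^*$ on $\X$ such that, for all $x\in\X$,
\[
 f(x)-f^*\le B\qquad\text{and}\qquad\frac{\mu_f}{2}\|x-x^*\|^2\le\max\{f(x)-f^*,\ \epsilon B\}.
\]
\end{definition}

If $\mu>0$, the second inequality always holds with $\mu_f=\mu$. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\tau,\mu_f,B>0$ and $\epsilon,\delta\in(0,1/4]$. With $C_0$ a sufficiently large absolute constant, let
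\[
 \ell=\Big\lceil C_0\log\frac{nd\,(1+\tau/\mu_f)\log(1/\epsilon)}{\delta}\Big\rceil,\qquad
 k=\big\lceil4d\,(\ell+\log(1/\epsilon))\big\rceil,\qquad N=n+k^2 .
\]
There is an IFO algorithm which, given these parameters, makes at most
\[
 \order\Big(\ell^7\big(N+\sqrt{N\tau/\mu_f}\,\big)\log(1/\epsilon)\Big)
\]
calls and returns $\hat x\in\X$ with the following guarantee. If $g_1,\dots,g_n$ are independent and $\bar g$ is $\tau$-smooth in trace, then
\[
 \Pr\big[\,f\text{ is $(\mu_f,B,\epsilon)$-regular and }f(\hat x)-f^*>\epsilon B\,\big]\le\delta .
\]
\end{theorem}

The probability is over the sample and the algorithm. The $g_i$ need not be identically distributed. From now on $\otil$ hides powers of $\ell$, and the following special case is immediate.

\begin{corollary}\label{cor:passes}
Let the $g_i$ be independent, let $\bar g$ be $\bar L$-smooth, let $\mu>0$, and suppose that $f-f^*\le B$ on $\X$. If $n\ge d^2\log^2(1/\epsilon)+d\bar L/\mu$, then $\otil(\log(1/\epsilon))$ passes give error at most $\epsilon B$ with probability at least $1-\delta$.
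\end{corollary}

Our second theorem shows what cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\mu>0$ and let $m\ge4$ be an integer with $n\ge32m\log(4n)$ and $d\ge20480\,m^3\log(4n)$. Let $\X$ be the centered ball of radius $R=11nd^2$, and put $B=4\mu R^2$, $\epsilon=1/(64R^2)$ and $\tau=600\mu nm^2$. Consider an IFO algorithm that makes at most
\[
 K=\frac{nm}{1280\log(4n)}=\Theta\Big(\frac{\sqrt{n\tau/\mu}}{\log n}\Big)
\]
calls and returns $\hat x$. In each of the following two classes there is a law of $(g_1,\dots,g_n)$ under which, with probability at least $3/4$, $f$ is $(\mu,B,\epsilon)$-regular and $f(\hat x)-f^*>\epsilon B$.
\begin{itemize}
\item[(a)] The $g_i$ are i.i.d., and $\bar g$ is $\tau$-smooth in trace and $(\tau/\min\{n,d\})$-smooth.
\item[(b)] The $g_i$ are identically distributed but may be dependent, and $\bar g$ is $\mu$-smooth in trace.
\end{itemize}
\end{theorem}

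In the rest of this section we take $n\ge d^2$ and $\epsilon$ as in Theorem~\ref{thm:lower}, and we ignore logarithmic factors.

\paragraph{Comparison of the upper and lower bounds:}
At this accuracy $\Omega(n)$ calls are always needed, as linear functions with independent random signs show. Theorems~\ref{thm:main} and~\ref{thm:lower}(a) therefore determine the complexity on i.i.d.\ data, for $\tau/\mu$ up to about $nd^{2/3}$, to be
\[
 \tilde\Theta\big(n+\sqrt{n\tau/\mu}\,\big).
\]
The same holds with $d\bar L$ in place of $\tau$ if one only knows that $\bar g$ is $\bar L$-smooth, so the factor $d$ is necessary. Some restriction on $\tau/\mu$ is unavoidable, because cutting planes need only $\otil(nd)$ calls. The randomized lower bound of \citet{WS16} does not cover this regime, since its construction uses a dimension larger than~$n$.

\paragraph{Comparison of independent and dependent data:}
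Take $m$ as large as Theorem~\ref{thm:lower} allows. Part~(b) then requires $\tilde\Omega(d^{1/3})$ passes. If the $g_i$ are instead drawn independently from the same marginal law, Theorem~\ref{thm:main} applies with $\tau=\mu$ and needs $\otil(1)$ passes. Independence alone thus saves a polynomial factor.

\paragraph{What is counted:}
Theorem~\ref{thm:main} bounds oracle calls only. Like the center of gravity method, our algorithm computes exact centroids of explicitly known log-concave densities. We make no claim about its arithmetic cost, and we have not tried to reduce the power of $\ell$.

\section{Consequences for optimization in machine learning}\label{sec:ml}

Table~\ref{tbl} lists the number of passes made by the available methods. Those that depend logarithmically on the accuracy either need a smooth sample or make $d$ passes. Theorem~\ref{thm:main} needs no smoothness of the sample and improves on cutting planes whenever $\tau/\mu\ll nd^2$. For smooth losses it improves on accelerated variance reduction whenever $L\gg\max\{\tau,n\mu\}$. Here $L$ is the largest curvature of any loss at any point, while $\tau$ involves only the mean curvature at a common point.

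\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Passes & Requirement\\
\midrule
Stochastic subgradient & $G^2/(n\mu\epsilon B)$ & each $g_i$ is $G$-Lipschitz\\
Smoothing with acceleration$^\dagger$ & $1+G/\sqrt{n\mu\epsilon B}$ & the same, and a prox oracle\\
Cutting planes & $d$ & none\\
Accelerated gradient & $\sqrt{L_f/\mu}$ & $f$ is $L_f$-smooth\\
Accelerated variance reduction & $1+\sqrt{L/(n\mu)}$ & each $g_i$ is $L$-smooth\\
Theorem~\ref{thm:main} & $1+\sqrt{\tau/(n\mu)}$ & $\bar g$ is $\tau$-smooth in trace\\
\bottomrule
\end{tabular}
\caption{Passes needed for error $\epsilon B$ on $n\ge d^2$ independent examples with $\mu>0$, omitting powers of $\ell$ and of $\log(1/\epsilon)$. $^\dagger$See \citet{WS16}.}
\label{tbl}
\end{table}

\paragraph{Problems with noisy data:}
A little noise in the data is enough to make the population smooth. The calculation is the usual one for randomized smoothing \citep[see][]{DBW12}.

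\begin{proposition}\label{prop:noise}
Let $h$ be convex and $G$-Lipschitz, let $A$ be a matrix, and let $\sigma>0$. Then $x\mapsto\E_\xi h(Ax+\sigma\xi)$ is $\tau$-smooth in trace with $\tau=G\|A\|_{\rm op}\|A\|_F/\sigma$.
\end{proposition}
\begin{proof}
By Gaussian integration by parts, the trace of its Hessian is $\sigma^{-1}\E\ip{A^\top\nabla h(Ax+\sigma\xi)}{A^\top\xi}$. This is at most $\sigma^{-1}G\|A\|_{\rm op}\E\|A^\top\xi\|\le\tau$.
\end{proof}

In a two-stage stochastic linear program, the cost of scenario $i$ is
\[
 g_i(x)=\ip{c}{x}+\min\{\ip{q_i}{u}:\ W_iu=b_i-A_ix,\ u\ge0\}.
\]
An IFO call solves one such linear program, so the number of calls is a natural measure of work. Assume that the scenarios are independent, that each dual feasible set is nonempty and lies in the centered ball of radius $G$, that $\|A_i\|_F\le a$, and that $b_i$ includes independent $\mathcal N(0,\sigma^2I)$ noise. Then we may take $\tau=Ga^2/\sigma$. Once $n\ge d^2+Ga^2/(\sigma\mu)$, the regularized problem is solved to high accuracy with polylogarithmically many linear programs per scenario on average.

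The same reasoning gives a smoothed analysis in the sense of \citet{ST04}. Take any $n$ convex $G$-Lipschitz functions and translate each by its own $\mathcal N(0,\sigma^2I)$ vector. Theorem~\ref{thm:main} applies to the resulting nonsmooth sum with $\tau=G\sqrt d/\sigma$.

\paragraph{Problems without regularization:}
\citet{AB15} stress that the data often provide more curvature than the regularizer. The next corollary takes both curvature bounds from the population.

\begin{corollary}\label{cor:hidden}
Let $\mu=0$, and let the $g_i$ be independent and $G$-Lipschitz on $\X$. Suppose that $\bar g$ is $\bar L$-smooth on $\R^d$ and $\bar\mu$-strongly convex on $\X$, and that $n\ge d^2+d\bar L/\bar\mu$. Then $\otil(1)$ passes give, with probability at least $1-2\delta$,
\[
 f(\hat x)-f^*\le\bar\mu r_0^2,\qquad r_0=\frac{256\,G\,(d\log(2n)+\log(1/\delta))}{n\bar\mu}.
\]
\end{corollary}

This optimization error is of order $1/n^2$, far below the statistical scale $1/n$.

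\begin{proof}
For $x,x'\in\X$ at distance $u$, let $S(x,x')=f(x)+f(x')-2f(\frac{x+x'}2)$. This is an average of $n$ independent variables in $[0,Gu]$, and its mean is at least $\bar\mu u^2/4$. Hence $\X$ has diameter at most $4G/\bar\mu$, and $f-f^*\le B:=4G^2/\bar\mu$. We may assume $r_0\le4G/\bar\mu$, since otherwise any point will do. The Chernoff bound gives
\[
 \Pr[S(x,x')\le\bar\mu u^2/8]\le\exp(-n\bar\mu u/(32G)).
\]
Take a net of $\X$ with mesh $\bar\mu r_0^2/(256G)\le r_0/64$ and at most $(2n)^{2d}$ points. With probability at least $1-\delta$, every pair of net points at distance $u\ge r_0/2$ has $S\ge\bar\mu u^2/8$. Rounding a pair to the net changes $S$ by at most $\bar\mu r_0^2/64$. So every pair in $\X$ at distance $u\ge r_0$ has $S\ge\bar\mu u^2/64$. Since $S(x,x^*)\le f(x)-f^*$, the objective is regular with $\mu_f=\bar\mu/32$ and $\epsilon B=\bar\mu r_0^2/64$. Here $n^{-2}\le\epsilon\le1/16$, and Theorem~\ref{thm:main} applies with $\tau=d\bar L$.
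\end{proof}

\section{Proof of main result}\label{sec:proof}

We first reduce the problem to a sequence of better conditioned proximal problems. Each of these is solved in epochs that halve the error. An epoch probes the functions around the current point, sets aside a few heavy ones, and then runs a stochastic method that rarely queries the heavy functions.

Besides $\ell$, $k$ and $N$, the algorithm uses the parameters
\[
 \lambda=\max\Big\{\mu_f,\frac{\tau}{N}\Big\},\qquad P=\big\lceil7\sqrt{\lambda/\mu_f}\,\big\rceil,\qquad\theta=\frac1{30\ell},\qquad\Lambda=\frac{3072(\ell+3)N\lambda}{\theta}.
\]
We choose $C_0$ large enough that
\begin{equation}\label{eq:large}
 2^\ell\ \ge\ \frac{\Lambda}{\lambda}\cdot\frac{P^6\log(1/\epsilon)}{\theta\delta}.
\end{equation}
This is possible because the right side is bounded by a fixed polynomial in $\ell$ and in the argument of the logarithm defining $\ell$. In this section let $R=\sqrt{2B/\mu_f}$. We may assume that $\X$ has diameter at most $2R$, as otherwise $f$ is never regular.

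\subsection{Reduction to proximal problems}

This step is the inexact accelerated proximal point method \citep{Gu92,LMH15,FGKS15} with restarts. We include a proof because we need it under Definition~\ref{def:growth}.

\begin{definition}\label{def:task}
A \emph{task} consists of a function $\phi(x)=f(x)+\frac\lambda2\|x-c\|^2$, a point $y\in\X$ and a tolerance $\zeta\in[2^{-\ell}\epsilon B,B]$ such that, with $\phi^*=\min_\X\phi$,
\[
 \phi(y)-\phi^*\le P^6\zeta\qquad\text{and}\qquad\max_\X\phi-\phi^*\le P^4B .
\]
A solution is a point $x\in\X$ with $\phi(x)-\phi^*\le\zeta$.
\end{definition}

\begin{lemma}\label{lem:outer}
If $f$ is $(\mu_f,B,\epsilon)$-regular, a point with error at most $\epsilon B$ can be found by solving at most $P\lceil\log_2(1/\epsilon)\rceil$ tasks.
\end{lemma}
\begin{proof}
Let $x_0\in\X$ have error at most $\Gamma\in[\epsilon B,B]$. It suffices to reach error $\Gamma/2$ with $P-1$ tasks. Put $\zeta=\Gamma/(12P^2)$ and $p_0=x_0$. For $j=0,\dots,P-2$, let $a_j=2/(j+2)$ and $c_j=(1-a_j)x_j+a_jp_j$. Let $x_{j+1}$ minimize $\phi_j=f+\frac\lambda2\|\cdot-c_j\|^2$ on $\X$ to within $\zeta$, and set $p_{j+1}=p_j+(x_{j+1}-c_j)/a_j$.

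For $u\in\X$, compare $x_{j+1}$ with $(1-\frac1P)x_{j+1}+\frac1Pu$. Strong convexity gives
\[
 \phi_j(x_{j+1})+\big(1-\tfrac1P\big)\tfrac\lambda2\|u-x_{j+1}\|^2\le\phi_j(u)+P\zeta .
\]
Take $u=(1-a_j)x_j+a_jx^*$, so that $u-c_j=a_j(x^*-p_j)$ and $u-x_{j+1}=a_j(x^*-p_{j+1})$. Define
\[
 V_0=\tfrac\lambda2\|x_0-x^*\|^2,\qquad V_{j+1}=\frac{f(x_{j+1})-f^*}{a_j^2}+\tfrac\lambda2\|p_{j+1}-x^*\|^2 .
\]
We have $a_0=1$, $(1-a_j)/a_j^2\le1/a_{j-1}^2$ and $a_j\ge2/P$. Convexity of $f$ therefore yields $(1-\frac1P)V_{j+1}\le V_j+P^3\zeta/4$. Let $\kappa=\lambda/\mu_f\in[1,P^2/49]$. Regularity gives $V_0\le\kappa\Gamma$, so for $j\le P-1$,
\[
 V_j\le e\,(V_0+P^4\zeta/4)\le e\,\big(\tfrac1{49}+\tfrac1{48}\big)P^2\Gamma\le V:=P^2\Gamma/8 .
\]
In particular $f(x_{P-1})-f^*\le4V/P^2=\Gamma/2$.

It remains to check that $(\phi_j,x_j,\zeta)$ is a task. The range of $\zeta$ follows from~\eqref{eq:large}. We have $f(x_j)-f^*\le V$, and both $\lambda\|x_j-x^*\|^2$ and $\lambda\|p_j-x^*\|^2$ are at most $2\kappa V$. The same bound then holds for $\lambda\|c_j-x^*\|^2$. Since $\phi_j^*\ge f^*$,
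\[
 \phi_j(x)-\phi_j^*\le f(x)-f^*+\lambda\|x-x^*\|^2+2\kappa V .
\]
This is at most $5\kappa V\le P^6\zeta$ at $x_j$, and at most $B+2\kappa B+2\kappa V\le P^4B$ on $\X$.
\end{proof}

\subsection{Curvature of a random sample}

For $x,y,u\in\R^d$ and $s>0$, define the nonnegative quantities
\begin{align*}
 D_i(x,y)&=g_i(x)-g_i(y)-\ip{g_i'(y)}{x-y},& m_i(y,s)&=\max_{\|u\|\le s}D_i(y+u,y),\\
 Q_i(y,u)&=g_i(y+u)+g_i(y-u)-2g_i(y),& e_i(y,s)&=s^{-2}\,\E_\xi Q_i(y,s\xi).
\end{align*}
We view $e_i(y,s)$ as the curvature of $g_i$ at $y$ and at scale $s$. The first lemma says that one Gaussian probe detects the worst direction with constant probability. It uses convexity only.

\begin{lemma}\label{lem:probe}
For all $y$ and $s$ we have $\Pr_\xi[Q_i(y,s\xi)\ge m_i(y,s)]\ge0.31$. If $\|y-y'\|\le s$, then $e_i(y,s)\le16\,e_i(y',2s)$.
\end{lemma}
\begin{proof}
Let $r(u)=D_i(y+u,y)$ and $m=m_i(y,s)$, which we may assume is positive. Let $u_0$ attain the maximum, and take $a\in\partial r(u_0)$. Then $a\ne0$ because $r(0)<m$. For $\|u\|\le s$ we have $m\ge r(u)\ge m+\ip a{u-u_0}$, so $\ip a{u_0}=s\|a\|$. It follows that $r(u)\ge m$ whenever $\ip au\ge s\|a\|$. Hence $Q_i(y,s\xi)=r(s\xi)+r(-s\xi)\ge m$ whenever $|\ip a\xi|\ge\|a\|$, an event of probability greater than $0.31$.

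For the second claim, let $r(u)=D_i(y'+u,y')$ and $w=y-y'$. Since $r$ is convex and nonnegative,
\[
 Q_i(y,s\xi)\le r(w+s\xi)+r(w-s\xi)\le r(2w)+\tfrac12Q_i(y',2s\xi).
\]
The first claim gives $r(2w)\le m_i(y',2s)\le\E_\xi Q_i(y',2s\xi)/0.31$. Take expectations and use $1/0.31+1/2\le4$.
\end{proof}

At a fixed point, the average curvature has expectation at most $\tau$. The points visited by an algorithm depend on the sample, however, and may lie on kinks, where $e_i(y,s)$ grows like $1/s$. The next lemma shows that no point lies near many kinks. It is the only use of independence in the proof.

\begin{definition}
The sample is \emph{good} if, for every $y\in\X$ and every power of two $s\in[4^{-\ell}\epsilon R,\,2^{\ell+3}R]$, there is a set $A$ of at most $3k$ indices with $\sum_{i\notin A}e_i(y,s)\le48n\tau$.
\end{definition}

\begin{lemma}\label{lem:good}
Under the assumptions of Theorem~\ref{thm:main}, the sample is good with probability at least $1-\delta/2$.
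\end{lemma}
\begin{proof}
Fix $s$ and $y'$. By Tonelli's theorem, $\sum_i\E\,e_i(y',2s)\le n\tau$. The variables
\[
 Y_i=\min\{1,\ k\,e_i(y',2s)/(n\tau)\}
\]
are independent, lie in $[0,1]$, and satisfy $\sum_i\E Y_i\le k$. Thus $\E\exp(\sum_iY_i)\le e^{(e-1)k}$, and $\sum_iY_i\le3k$ with probability at least $1-e^{-k}$. In that case $A=\{i:Y_i=1\}$ has at most $3k$ elements and $\sum_{i\notin A}e_i(y',2s)\le3n\tau$. By Lemma~\ref{lem:probe}, this $A$ works for every $y$ within distance $s$ of $y'$.

There are at most $3\ell+4+\log_2(1/\epsilon)\le e^\ell/\epsilon$ scales. For each of them, $\X$ has an $s$-net of size at most $(1+4R/s)^d\le(e^{2\ell}/\epsilon)^d$. By the choice of $k$, the union bound gives failure probability at most $e^{-\ell}\le\delta/2$.
\end{proof}

From here on we fix a good sample and a task. All probabilities refer to the algorithm.

\subsection{Separating light and heavy components}

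An epoch receives a point $y\in\X$, an error bound $\Delta\in[2^{-\ell}\epsilon B,2^\ell B]$, and a set $I$ of \emph{light} indices. The other indices are \emph{heavy}. Put
\[
 \rho=\sqrt{2\Delta/\lambda},\qquad s_0=2^{-\ell}\rho,\qquad J=15\ell,
\]
and let $\calS$ consist of the $\ell+3$ powers of two in $[s_0,8\rho)$. By~\eqref{eq:large}, $\Lambda s_0^2\le\Delta$. Also $\rho^2=R^2(\Delta/B)(\mu_f/\lambda)$ and $2^{-\ell}\le\mu_f/\lambda\le1$. Hence $\rho\in[2^{-\ell}\epsilon R,2^\ell R]$, and the definition of a good sample covers every $s\in\calS$.

The epoch first queries all functions at $y$. It draws fresh Gaussian vectors $\xi_1,\dots,\xi_J$ and computes
\[
 L_i=\frac{64}{J}\sum_{s\in\calS}\sum_{j=1}^J\frac{Q_i(y,s\xi_j)}{s^2}.
\]
It then removes from $I$ the $3k(\ell+3)$ indices with the largest $L_i$, or all of them if there are fewer. This costs $\order(n\ell^2)$ calls. Below, $I$ denotes the reduced set.

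\begin{lemma}\label{lem:weights}
With probability at least $1-2\theta$,
\begin{equation}\label{eq:weights}
 \sum_{i\in I}L_i\le n\Lambda,\qquad D_i(y+u,y)\le\frac{L_i}2\big(\|u\|^2+s_0^2\big)\quad\text{for all $i\in I$ and $\|u\|\le4\rho$}.
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the union over $s\in\calS$ of the exceptional sets at $(y,s)$. It has at most $3k(\ell+3)$ elements, so $\sum_{i\in I}L_i\le\sum_{i\notin A}L_i$. The last sum has expectation at most $64\cdot48(\ell+3)n\tau\le\theta n\Lambda$. By Markov's inequality, the first claim fails with probability at most $\theta$.

For each $i$ and $s$, Lemma~\ref{lem:probe} and Hoeffding's inequality show that at least $J/8$ probes satisfy $Q_i(y,s\xi_j)\ge m_i(y,s)$, except with probability $\exp(-2J\cdot0.185^2)\le e^{-\ell}$. So, except with probability $n(\ell+3)e^{-\ell}\le\theta$, we have $m_i(y,s)\le L_is^2/8$ for all $i$ and all $s\in\calS$. Given $\|u\|\le4\rho$, apply this to the smallest $s\in\calS$ with $s\ge\|u\|$. That scale is at most $2\max\{\|u\|,s_0\}$.
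\end{proof}

If $\sum_{i\in I}L_i>n\Lambda$, the epoch returns $y$. Otherwise it moves the origin to $y$ and splits the objective as
\[
 \phi(y+x)-\phi(y)=r(x)+\psi(x),\qquad r=\frac1n\sum_{i\in I}r_i,\qquad r_i(x)=D_i(y+x,y).
\]
The remainder $\psi$ is a known convex quadratic plus $\frac1n\sum_{i\notin I}g_i(y+x)$. Its value and a subgradient cost one call per heavy index. Write $r_i'(x)=g_i'(y+x)-g_i'(y)$ and $r'=\frac1n\sum_{i\in I}r_i'$. We estimate $r'(x)$ with at most one call by
\[
 v(x)=\frac{\Lambda}{L_i}\,r_i'(x)\quad\text{with probability }\frac{L_i}{n\Lambda}\quad(i\in I),
\]
and $v(x)=0$ with the remaining probability. This is the SVRG estimator with importance sampling \citep{JZ13,XZ14}. The next lemma adapts the variance bound of \citet{AZ17}, along with his idea of cancelling the variance by a pull toward $y$. What matters for us is that a quadratic upper bound at the single point $y$ is enough.

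\begin{lemma}\label{lem:variance}
Assume~\eqref{eq:weights} and $\|x\|\le\rho$. Then $\|v(x)\|\le3\Lambda\rho$, and for every $w$,
\[
 \E\Big[\ip{v(x)}{x-(1-\theta)w}-\frac{\theta}{2\Lambda}\|v(x)\|^2\Big]\ \ge\ r(x)-(1-\theta)r(w)+(1-\theta)D(w,x)-\frac{\theta\Delta}2,
\]
where $D(w,x)=r(w)-r(x)-\ip{r'(x)}{w-x}=\frac1n\sum_{i\in I}D_i(y+w,y+x)$.
\end{lemma}
\begin{proof}
Let $a=r_i'(x)$. For all $\|u\|\le4\rho$,
\[
 r_i(x)+\ip a{u-x}\le r_i(u)\le\tfrac{L_i}{2}\big(\|u\|^2+s_0^2\big).
\]
If $a\neq0$, the choice $u=x+\rho a/\|a\|$ gives $\|a\|\le3L_i\rho$. This bounds $\|v(x)\|$. It also shows that $a=0$ when $L_i=0$, so $\E v(x)=r'(x)$. For $L_i>0$ we may now choose $u=a/L_i$, which gives $\|a\|^2/L_i\le2(\ip ax-r_i(x))+L_is_0^2$. Summing over $I$ and using $\Lambda s_0^2\le\Delta$,
\[
 \frac1{2\Lambda}\E\|v(x)\|^2\le\ip{r'(x)}x-r(x)+\frac\Delta2 .
\]
The expectation in the statement is therefore at least $(1-\theta)\ip{r'(x)}{x-w}+\theta r(x)-\theta\Delta/2$. Substitute $\ip{r'(x)}{x-w}=r(x)-r(w)+D(w,x)$.
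\end{proof}

\subsection{Halving the error with few heavy calls}

A proximal step on $\psi$ at each iteration would be too expensive. We treat the epigraph of $\psi$ as a constraint instead, and check it only at rare random times. The method combines exponential weights under a Gaussian prior, which is a form of gradient descent \citep{HEK18}, with center of gravity cuts \citep{Le65,Ne65}. It relies on two classical facts. Let $z$ follow a Gaussian law with covariance $\sigma^2$ times the identity, conditioned on a convex body.
\begin{itemize}
\item[(F1)] Every halfspace containing $\E z$ has probability at least $1/e$. This is Gr\"unbaum's inequality for log-concave measures \citep[Lemma~5.12]{LV07}.
\item[(F2)] For every $a$, $\log\E\exp\ip a{z-\E z}\le\sigma^2\|a\|^2/2$. Indeed, the Hessian of the left side is the covariance of another law of the same form, which has operator norm at most $\sigma^2$ by the inequality of \citet{BL76}.
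\end{itemize}

Let $x^\circ$ minimize $\phi$ on $\X$. We measure progress by
\[
 \Psi_I(y)=\phi(y)-\phi^*+\frac1n\sum_{i\in I}D_i(x^\circ,y).
\]
This quantity does not increase when indices are removed from $I$. Its purpose is the identity $\psi(x^\circ-y)=-\Psi_I(y)$, which lets us confine the epigraph variable to a short interval. That in turn limits the damage done between checks. Put
\[
 \beta=\frac\Delta\rho,\qquad\sigma^2=\frac{\rho^2}k,\qquad\eta=\frac\theta{\Lambda\sigma^2},\qquad q=\frac1{3k\ell(\ell+3)},\qquad T=\Big\lceil\frac{8\Lambda}{\theta^2\lambda}\Big\rceil,
\]
and consider the following sets of points $z=(x,h)\in\R^{d+1}$:
\[
 \calC=\{(x,h):\ y+x\in\X,\ \|x\|\le\rho,\ |h|\le\rho\},\qquad\calK=\{(x,h)\in\calC:\ \psi(x)\le\beta h\}.
\]
Start from the weight function $W_0(z)=\exp(-\|z\|^2/(2\sigma^2))\,\mathbf 1_\calC(z)$. For $t=0,\dots,T-1$, let $z_t=(x_t,h_t)$ be the centroid of $W_t$, and take one of two steps.
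\begin{itemize}
\item \emph{Check, with probability $q$.} Evaluate $\psi(x_t)$ and $\psi'(x_t)$. If $z_t\in\calK$, set $W_{t+1}=W_t$. Otherwise make a \emph{cut}: multiply $W_t$ by the indicator of $\{z:\ip{(\psi'(x_t),-\beta)}{z-z_t}\le0\}$, a halfspace that contains $\calK$.
\item \emph{Gradient step, with probability $1-q$.} Draw $b_t=(v(x_t),\beta)$ and set $W_{t+1}(z)=W_t(z)\exp(-\eta\ip{b_t}{z-z_t})$.
\end{itemize}
The epoch returns $I$ and $y^+=y+x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$. If these steps would use more than $2T/\theta$ calls, it stops and sets $y^+=y$.

\begin{lemma}\label{lem:epoch}
Assume~\eqref{eq:weights}, $\Psi_I(y)\le\Delta$, and that at most $1/q$ indices are heavy. Then $\Psi_I(y^+)\le\Delta/2$ with probability at least $1-12\theta$.
\end{lemma}
\begin{proof}
A step makes at most two calls in expectation, so the budget is exceeded with probability at most $\theta$. We analyze the process without the budget.

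\emph{A set that is never cut.} Let $w=x^\circ-y$. Strong convexity gives $\|w\|\le\rho$, and $\psi(w)=-\Psi_I(y)\in[-\Delta,0]$. Define $z^*=((1-\theta)w,h^*)$ by $\beta h^*=(1-\theta)\psi(w)+\theta\Delta$. Then $z^*\in\calC$. Since $\psi(0)=0$, the convex function $\psi(x)-\beta h$ is at most $-\theta\Delta$ at $z^*$. Since $r\ge0$, Definition~\ref{def:task} bounds this function by $P^4B+\Delta$ on $\calC$. Let $\gamma=4^{-\ell}\epsilon$. From $\epsilon B\le2^\ell\Delta$ and~\eqref{eq:large} we get $\gamma(P^4B+\Delta)\le\theta\Delta/2$. Therefore
\[
 \calU=(1-\gamma)z^*+\gamma\,\calC\ \subseteq\ \calK .
\]
Let $\bar z$ be the centroid of $W_0$ restricted to $\calU$, so that $\|\bar z-z^*\|\le3\gamma\rho$. Let $Z_t=\int W_t$. On $\calC$ we have $e^{-k}\le W_0\le1$, and $\gamma^{d+1}\ge e^{-k}$. Hence $\int_\calU W_0\ge e^{-2k}Z_0$.

\emph{The total mass.} Write $\sum'$ for a sum over the gradient steps. No cut removes a point of $\calU$, so Jensen's inequality gives
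\[
 \log(Z_T/Z_0)\ge-2k+\eta\,{\textstyle\sum'}\ip{b_t}{z_t-\bar z}.
\]
Each $W_t$ is proportional to a density of the form in (F1) and (F2). A cut lowers $\log Z_t$ by at least $1/3$. A gradient step raises it by at most $\eta^2\sigma^2\|b_t\|^2/2=\eta\theta\|b_t\|^2/(2\Lambda)$. Thus, on every run,
\begin{equation}\label{eq:mass}
 \tfrac13\,\#\{\text{cuts}\}+\eta\,{\textstyle\sum'}X_t\le2k,\qquad X_t=\ip{b_t}{z_t-\bar z}-\frac\theta{2\Lambda}\|b_t\|^2 .
\end{equation}

\emph{One gradient step.} Replacing $\bar z$ by $z^*$ changes $X_t$ by at most $3\gamma\rho(3\Lambda\rho+\beta)=3\gamma(6\Lambda/\lambda+1)\Delta\le\theta\Delta$. Also $\beta^2/\Lambda\le\Delta$. Conditionally on the past and on a gradient step being taken, Lemma~\ref{lem:variance} gives
\[
 \E X_t\ge r(x_t)+\beta h_t-(1-\theta)\big(r(w)+\psi(w)\big)+(1-\theta)D(w,x_t)-3\theta\Delta .
\]
Because $-(r(w)+\psi(w))=\phi(y)-\phi^*\in[0,\Delta]$, this implies
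\[
 \E X_t\ge F_t-4\theta\Delta,\qquad F_t=r(x_t)+\beta h_t+\phi(y)-\phi^*+(1-\theta)D(w,x_t).
\]
If $z_t\in\calK$, then $\beta h_t\ge\psi(x_t)$ and so $F_t\ge(1-\theta)\Psi_I(y+x_t)$. In every case $F_t\ge\beta h_t\ge-\Delta$.

\emph{Averaging.} For uniformly random $t$, let $\pi=\Pr[z_t\notin\calK]$ and $\bar\Psi=\E[\Psi_I(y+x_t)\mathbf 1\{z_t\in\calK\}]$. The expected number of cuts is $qT\pi$. Taking expectations in~\eqref{eq:mass},
\[
 \tfrac13qT\pi+\eta(1-q)T\big[(1-\theta)\bar\Psi-\pi\Delta-4\theta\Delta\big]\le2k .
\]
We have $\eta\Delta=\theta k\lambda/(2\Lambda)$, and $N\ge k^2$ gives $q/3\ge2\eta\Delta$. So the cuts more than pay for the steps taken at infeasible points. With $q\le1/2$ we obtain
\[
 (1-\theta)\bar\Psi+\pi\Delta\le4\theta\Delta+\frac{4k}{\eta T}\le5\theta\Delta .
\]
By Markov's inequality, $\Pr[\Psi_I(y+x_t)>\Delta/2]\le\pi+2\bar\Psi/\Delta\le10\theta/(1-\theta)\le11\theta$.
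\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Given a task $(\phi,y,\zeta)$, start with $I=\{1,\dots,n\}$. Run $\ell$ epochs with $\Delta=2^\ell\zeta,2^{\ell-1}\zeta,\dots,2\zeta$, each receiving the point and the light set returned by the previous one. The number of heavy indices never exceeds $3k\ell(\ell+3)=1/q$.

In the first epoch, $\|x^\circ-y\|^2\le2P^6\zeta/\lambda\le\rho^2$. So \eqref{eq:weights} and~\eqref{eq:large} give
\[
 \Psi_I(y)\le(1+\Lambda/\lambda)P^6\zeta+\Lambda s_0^2/2\le\Delta .
\]
In a later epoch, $\Psi_I(y)\le\Delta$ holds if the previous epoch succeeded, because $I$ only shrinks. By Lemmas~\ref{lem:weights} and~\ref{lem:epoch}, all epochs succeed with probability at least $1-14\theta\ell\ge1/2$, and then the last point solves the task. Repeat the procedure $\ell$ times independently, evaluate $\phi$ at each result, and keep the best. The task is now solved with probability at least $1-2^{-\ell}$.

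Use this solver in Lemma~\ref{lem:outer}. If the sample is good and $f$ is regular, the probability that some task fails is at most $P\lceil\log_2(1/\epsilon)\rceil2^{-\ell}\le\delta/2$. Together with Lemma~\ref{lem:good}, this proves the guarantee.

The algorithm is well defined on every sample, since each cut passes through a centroid and leaves positive mass. An epoch makes $\order(n\ell^2+T/\theta)=\order(\ell^5N)$ calls, so a task makes $\order(\ell^7N)$. Finally $NP=\order(N+\sqrt{N\tau/\mu_f})$, which gives the stated total. \qed

\section{Discussion}

On large random samples, the smoothness of the individual losses is not needed for an accelerated linear rate. The trace of the population Hessian can take its place, and Theorem~\ref{thm:lower} shows that the resulting rate is optimal in a polynomial range of parameters. Randomness enters only through Lemma~\ref{lem:good}. With $d$ degrees of freedom, an algorithm can move close to the kinks of about $d$ independent functions, but not many more. Cutting planes for that many functions account for the term $d^2$.

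Three questions remain open.
\begin{enumerate}
\item How many examples are really needed? Our bound is optimal once $n$ exceeds about $d^2$, and we have no lower bound showing that this threshold is necessary.
\item Can the same guarantee be reached with $\order(d)$ arithmetic operations per call and no centroids?
\item Corollary~\ref{cor:hidden} stops at an error of order $1/n^2$. For which distributions does strong convexity of the population give polylogarithmically many passes at every accuracy?
\end{enumerate}

\appendix
\section{Lower bounds on random data}\label{sec:lower}

The hard objective is a chain as in \citet{Nes04}, with the random directions and flat regions of \citet{WS16}. Each link of the chain appears in only a few examples. A radial term, in the spirit of the wall function of \citet{BJLLS19}, makes these examples look like all the others until the previous link has been found. Symbols in this appendix are independent of those in Section~\ref{sec:proof}.

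\subsection{Construction of the distribution}

Let
\[
 p=\frac{16\log(4n)}n,\qquad\alpha^2=\frac{320\log(4n)}d,\qquad\omega=\frac1{4m},\qquad M=\frac{8\mu m^2}p=\frac{\mu nm^2}{2\log(4n)}.
\]
The assumptions of Theorem~\ref{thm:lower} give $mp\le1/2$ and $\alpha\le1/(8m^{3/2})$. Define
\[
 \Phi(a,b)=\max\big\{sa+tb-\tfrac12(s^2+st+t^2):\ s,t\ge0,\ s+t\le3\sqrt m\big\}.
\]
The function $\Phi$ is convex, nondecreasing in each argument and $2$-smooth. Its gradient is the maximizer $(s,t)$. The optimality conditions give three further properties.
\begin{itemize}
\item[(i)] The maximizer satisfies $s\le a_+$.
\item[(ii)] If $b\le a_+/2$, the maximizer is $(\min\{a_+,3\sqrt m\},0)$, so $\Phi$ and $\nabla\Phi$ do not depend on $b$.
\item[(iii)] If $a\le0$ and $b\le3\sqrt m$, then $\Phi(a,b)=b_+^2/2$.
\end{itemize}
Given orthonormal $v_1,\dots,v_m\in\R^d$, let $w_0=0$ and $w_j=v_j-v_{j+1}$ for $1\le j<m$. Define the convex functions
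\[
 \chi_j(x)=M\,\Phi\big(\alpha\|x\|-\omega,\ \ip{w_j}x-\omega\big)-\mu m\ip{v_1}x .
\]
They are Lipschitz with constant $5M\sqrt m+\mu m\le G:=\mu nd$. Each index $i$ independently receives a \emph{type}, equal to each $j\in\{1,\dots,m-1\}$ with probability $p$ and to $0$ otherwise. An index of type $j$ has $g_i=\chi_j$.

\begin{lemma}\label{lem:lbsmooth}
The mean $\bar g$ is $\tau$-smooth in trace and $(\tau/\min\{n,d\})$-smooth.
\end{lemma}
\begin{proof}
For $x\ne0$ we have $\|x+u\|\le\|x\|+\ip xu/\|x\|+\|u\|^2/(2\|x\|)$. Combine this with the $2$-smoothness of $\Phi$ and with $s\le\alpha\|x\|$, which follows from (i). The result is
\[
 \chi_j(x+u)\le\chi_j(x)+\ip{\nabla\chi_j(x)}u+\tfrac12u^\top H_ju,\qquad H_j=M(3\alpha^2I+2w_jw_j^\top).
\]
This also holds at $x=0$, where $s=0$. Now $\tr H_j\le M(960\log(4n)+4)\le\tau$. Since $\sum_jw_jw_j^\top\preceq4I$, the mean of $H_j$ over the types has operator norm at most $M(3\alpha^2+8p)=480\mu nm^2/d+64\mu m^2\le\tau/\min\{n,d\}$.
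\end{proof}

\begin{lemma}\label{lem:lbmin}
With probability at least $0.99$, the minimizer of $f$ on $\R^d$ is $x^*=\sum_{j=1}^mc_jv_j$ with every $c_j\in[1/2,3/2]$.
\end{lemma}
\begin{proof}
Let $n_j$ count the indices of type $j$. By the Chernoff bound, $n_j\ge np/2$ for all $1\le j<m$, except with probability $m(4n)^{-2}\le0.01$. Then $\kappa_j:=Mn_j/n\ge4\mu m^2$. On the ball $\|x\|\le2\sqrt m$, property (iii) shows that $f$ equals
\[
 \frac\mu2\|x\|^2-\mu m\ip{v_1}x+\sum_{j=1}^{m-1}\frac{\kappa_j}2\big(\ip{w_j}x-\omega\big)_+^2 .
\]
The minimizer of this expression on $\R^d$ has the form $\sum_jc_jv_j$. Put $t_j=\kappa_j(c_j-c_{j+1}-\omega)_+$ for $1\le j<m$, with $t_0=\mu m$ and $t_m=0$. Stationarity reads $\mu c_j=t_{j-1}-t_j$, so the $c_j$ have mean $1$.

If $t_j=0$ then $c_j\ge0$, and if $t_j>0$ then $c_j>c_{j+1}$. Backward induction shows that all $c_j$ are nonnegative, so the $t_j$ are nonincreasing. For $j<m$, $t_j=0$ then forces $c_{j+1}=0$. In all cases
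\[
 0\le c_j-c_{j+1}\le\omega+t_0/\kappa_j\le1/(2m).
\]
Hence every $c_j$ lies in $[1/2,3/2]$. This point is interior to the ball, so it also minimizes the convex function $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix the random choices of the algorithm, and draw $(v_1,\dots,v_m)$ uniformly among orthonormal families. We run the algorithm against a modified oracle that keeps a counter $\nu$, initially $1$. Suppose the queried index has type $j$. If $1\le j\le\nu$, the oracle answers according to $\chi_j$, and if $j=\nu$ it also increments $\nu$. For any other type it answers according to $\chi_0$.

\emph{The counter moves slowly.} Condition on the $v_j$. For each past query, condition also on whether its type was in $\{1,\dots,\nu\}$ at that time, and on the type if it was. This history determines the next query, and it is a product event in the types. An index whose type was disclosed cannot increment the counter again. Any other index has type $\nu$ with conditional probability at most $p/(1-mp)\le2p$. The expected number of increments is thus at most $2pK=m/40$. With probability at least $0.9$, the final counter satisfies $\nu<1+m/4\le m/2$.

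\emph{Later directions stay hidden.} Now condition on the types. At a given time, the event $\{\nu=j\}$ and, on this event, the next query or output $x$ are determined by $v_1,\dots,v_j$. Given these vectors, each later $v_{j'}$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound gives
\[
 \Pr\big[|\ip{v_{j'}}x|>\alpha\|x\|/4\big]\le2e^{-d\alpha^2/64}=2(4n)^{-5}.
\]
There are at most $(K+1)m\le n^3$ pairs of a time and a direction. So with probability at least $0.99$, every query and the output satisfy
\begin{equation}\label{eq:hidden}
 |\ip{v_j}x|\le\alpha\|x\|/4\qquad\text{for all $j$ larger than the current $\nu$}.
\end{equation}
On this event, a query of type $j>\nu$ has $\ip{w_j}x-\omega\le(\alpha\|x\|-\omega)_+/2$. By (ii), $\chi_j$ and $\chi_0$ have the same value and gradient there. The modified run therefore coincides with the true run.

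\emph{Part (a).} With probability at least $0.88$, both events above and that of Lemma~\ref{lem:lbmin} occur. If $\|\hat x\|\ge3\sqrt m$, then $\|\hat x-x^*\|\ge\frac32\sqrt m$. Otherwise~\eqref{eq:hidden} gives $|\ip{v_j}{\hat x}|\le1/8$ for at least $m/2$ values of $j$, and so $\|\hat x-x^*\|^2\ge\frac m2(\frac38)^2\ge\frac14$. In both cases
\[
 f(\hat x)-f^*\ge\mu/8>\epsilon B .
\]
Moreover $x^*\in\X$ and $f-f^*\le\mu R^2/2+2GR\le B$ on $\X$, so $f$ is regular. After averaging over the random choices of the algorithm, we can fix one family $(v_j)$ for which the probability is still at least $0.88$. The $g_i$ are then i.i.d., and Lemma~\ref{lem:lbsmooth} completes part~(a).

\emph{Part (b).} Draw a single vector $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma=nd^{3/2}$. Give each index of type $j$ the function
\[
 g_i(x)=\chi_j(x-Z)-\mu\ip Zx .
\]
These functions are identically distributed. By Proposition~\ref{prop:noise}, their mean is smooth in trace with constant $G\sqrt d/\sigma=\mu$. Up to an additive constant, the new objective is the old one translated by $Z$. An algorithm for the new problem thus gives one for the old problem with the same number of calls: draw $Z$, simulate the oracle, and subtract $Z$ from the output. Choose $(v_j)$ against this algorithm as in part~(a).

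With probability at least $0.99$ we have $\|Z\|\le10\sigma\sqrt d=10nd^2$. The translated minimizer then lies in $\X$, and $f-f^*\le2\mu R^2+2GR\le B$ on $\X$. So with probability at least $0.87$, the objective is regular and the error exceeds $\epsilon B$. \qed

\end{document}
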